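# The time scale of value iteration in Markovian multiclass queueing networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study value iteration, started from zero, for scheduling an open Markovian multiclass network with linear holding cost and load $\rho<1$. The flow through each class and the probability of a null transition are assumed to be bounded away from zero. Once $n$ exceeds a constant multiple of $(1-\rho)^{-2}$, the stationary policy produced by $n$ iterations has average cost within a factor $1+C[(1-\rho)^2n]^{-1/128}$ of optimal. The constants do not depend on the load, and there may be any number of bottlenecks.

It is also shown that the relative value functions converge, which answers a question of Meyn. In heavy traffic, the number of iterations needed to approximate them on the diffusion scale is of exact order $(1-\rho)^{-2}$ for every such network.

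## 1. Introduction

Value iteration is the usual way to compute a scheduling policy for a Markovian network. If $\boldsymbol\Phi$ is the process of buffer levels and $c$ is the holding cost, the algorithm generates the functions

$$V_n(x)=\min \mathsf E_x\Big[\sum_{k=0}^{n-1}c(\Phi(k))\Big],\qquad h_n(x)=V_n(x)-V_n(\theta),$$

where $\theta$ is the empty state. One stops at some $n$, and uses for all time the feedback law $v^n$ that is greedy for $V_n$.

For re-entrant lines, Meyn [Mey97] proved that every limit point of $(h_n,v^n)$ solves the average cost optimality equations. He left open whether $h_n$ converges, and based his numerical study on $n=7000$. Any such computation raises a further question: how large must $n$ be, and how does this depend on the load?

Pointwise convergence for countable state spaces has been proved under various irreducibility and growth hypotheses [Sen96, Cav96, AF99]. Chen and Meyn [CM99] obtain convergence of the costs when the algorithm is initialized with a Lyapunov function, and warn against starting from zero. Error bounds for $v^n$ are known under uniform ergodicity [HL90]. They are also known when some policy satisfies a geometric drift condition with a Lyapunov function comparable to the cost [AB19]. Neither condition holds for a network with bounded jumps and linear cost. A deterministic counterpart is developed in [Grü13]. None of these results describes the dependence on the load.

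A simple example shows the difficulty. Consider $d$ independent queues, each with load $1-\delta$. Each relaxes in a time of order $\delta^{-2}$ [Whi89], but all are empty together for only a fraction $\delta^d$ of the time. Arguments based on regeneration at $\theta$ therefore miss the correct scale when $d$ is large. If the queues interact and are optimally controlled, there is the added obstacle that the policy is unknown.

Write $\delta=1-\rho$. Under the nondegeneracy condition (A2) below, this paper establishes the following results.

- **i:** $V_n-n\eta_*$ converges pointwise, where $\eta_*$ is the optimal average cost. Hence so does $h_n$.
- **ii:** On states of order $\delta^{-1}$, the error is $O((\delta^2n)^{-1/3}+\delta^{1/21})$ relative to the natural scale $\delta^{-3}$.
- **iii:** At every load, $O(\delta^{-2})$ iterations give a policy with any prescribed relative error. The constant is polynomial in the inverse error.
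- **iv:** In every network, order $\delta^{-2}$ iterations are necessary to approximate the relative value function.

The main idea is to interpolate between optimal processes. We drive the optimal processes for two different horizons by approximately the same Gaussian noise. Their convex combinations are then nearly feasible and nearly optimal for both horizons. Along each combination, the difference of the two value functions has small quadratic variation per unit time. Since the noise is nondegenerate, its smoothed gradient is small along the whole segment joining the two processes. This replaces a mixing estimate for the optimal policy.

Several tools are borrowed. Lemma 3.2 uses the MaxWeight rule of [TE92]. The review periods and safety stocks of Section 5 follow [Har96, Mag00]. Lemma 7.1 adapts the random walk argument for averaged nonexpansive maps [BB96, CSV14]; used alone, it would require order $\delta^{-4}$ iterations.

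Section 2 describes the model and states the main theorem. Sections 3 and 4 give bounds that are uniform in the load. The interpolation is prepared in Section 5 and carried out in Section 6, and Section 7 completes the proof.

## 2. The Network Model and the Main Theorem

There are $K$ classes, partitioned among single server stations $\sigma=1,\dots,d$. The state space is $\mathsf X=\mathbb Z_+^K$. We write $|x|$ for the $\ell_1$ norm, $\mathbf 1$ for the vector of ones, and $e^i$ for the basis vectors, with $e^0=0$. The routing matrix $R$ is substochastic with spectral radius less than one, and $R_{i0}=1-\sum_{j\ge1}R_{ij}$. Let

$$\mathsf U=\Big\{u\in\mathbb R_+^K:\sum_{i\in\sigma}u_i\le1\text{ for each }\sigma\Big\}.$$

The action set $\mathcal A(x)$ consists of those $a\in\mathsf U\cap\{0,1\}^K$ with $a_i=0$ whenever $x_i=0$. Idling is allowed. Under the kernel $P_a$, the state moves to $x+e^i$ with probability $\alpha_i$, moves to $x-e^i+e^j$ with probability $a_i\mu_iR_{ij}$ for $0\le j\le K$, and otherwise stays at $x$.

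Put $\lambda=(I-R')^{-1}\alpha$ and $\rho_\sigma=\sum_{i\in\sigma}\lambda_i/\mu_i$. The following are assumed throughout.

- **(A1)** $\delta_\sigma:=1-\rho_\sigma>0$ for every $\sigma$. We set $\delta=\min_\sigma\delta_\sigma$.
- **(A2)** For some $p>0$, we have $\lambda_i\ge p$ for all $i$, and $\sum_i\alpha_i+\sum_\sigma\max_{i\in\sigma}\mu_i\le1-p$.

The second part of (A2) is a choice of uniformization rate. The model of [Mey97] satisfies (A2), with $p$ equal to its arrival rate, whenever some station has two or more buffers.

The cost is $c(x)=\sum_i c_ix_i$ with all $c_i>0$. Policies may use the past and auxiliary randomness. We let

$$J(x,\boldsymbol w)=\limsup_{n\to\infty}\frac1n\sum_{k<n}\mathsf E_x^{\boldsymbol w}[c(\Phi(k))],\qquad \eta_*=\inf_{x,\boldsymbol w}J(x,\boldsymbol w).$$

Value iteration is the recursion

$$V_0=0,\qquad V_{n+1}(x)=c(x)+\min_{a\in\mathcal A(x)}P_aV_n(x).\tag{2.1}$$

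We denote by $v^n(x)$ any minimizer, and also write $v^n$ for the corresponding stationary policy. The *$n$-optimal process* uses $v^{n-1-k}$ at time $k<n$, and attains $V_n$.

The letter $C$ denotes a finite constant that may change from line to line. **All constants depend only on $K$, $R$, $c$ and $p$.**

**Theorem 2.1.** *Under (A1) and (A2) the following hold.*

**i:** *$V_n-n\eta_*$ converges pointwise to a solution $h$ of $\eta_*+h=c+\min_aP_ah$. In particular, $h_n\to h-h(\theta)$.*

**ii:** *For all $n\ge1$ and all $x$,*
$$|V_n(x)-n\eta_*-h(x)|\le C\delta^{-3}(1+\delta|x|)^3\big[(\delta^2n)^{-1/3}+\delta^{1/21}\big].$$

**iii:** *For all $n\ge C\delta^{-2}$, all $x$, and any choice of minimizers,*
$$J(x,v^n)\le\big(1+C(\delta^2n)^{-1/128}\big)\,\eta_*.$$

**iv:** *There is a state $x$ with $|x|\le C/\delta$ such that $h(x)-h(\theta)-h_n(x)\ge\delta^{-3}$ for all $n\le\delta^{-2}/C$.*

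Thus $v^n$ is asymptotically optimal whenever $\delta^2n\to\infty$, whatever the number of bottlenecks and the rates at which they saturate. No truncation of the network is needed to compute it. Indeed, $V_n(x+e^i)=V_n(x)+nc_i$ when $x_i\ge n$, so (2.1) is a finite computation.

The mean increment under an allocation $u\in\mathsf U$ is

$$b(u)=\alpha-(I-R')\operatorname{diag}(\mu)u.$$

It vanishes at $u^*_i=\lambda_i/\mu_i$, and $|u-u^*|\le C|b(u)|$. Let $M_{\sigma i}=\sum_{j\in\sigma}\mu_j^{-1}[(I-R')^{-1}]_{ji}$. The workload $W_\sigma(x)=\sum_iM_{\sigma i}x_i$ satisfies

$$P_aW_\sigma-W_\sigma=\mathbb 1(\sigma\text{ idles})-\delta_\sigma.\tag{2.2}$$

Finally, let $\gamma_i=\min\{\delta_\sigma:M_{\sigma i}>0\}\ge\delta$, and define on $\mathbb R^K$ the convex weight

$$\omega(x)=1+\delta^3\sum_ix_i^2/\gamma_i\le(1+\delta|x|)^2 .$$

## 3. Bounds for the Finite Horizon Problem

Write $g_n=V_{n+1}-V_n$, and $A_n=V_n/n$ for $n\ge 1$.

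**Lemma 3.1.** *We have $0\le V_n(x+e^i)-V_n(x)\le nc_i$ and $V_{n+m}(x)\ge V_n(x)+V_m(\theta)$.*

PROOF. For the upper bound, never serve the additional customer. For the lower bound, add a fictitious customer to $x$ and follow the optimal policy for $x+e^i$. Whenever that policy serves the fictitious customer, idle the station and simulate the service. The last inequality follows by splitting the horizon and using $V_m\ge V_m(\theta)$. □

**Lemma 3.2.** *There is a constant $\kappa>0$ with the following property. Given $x$, let $\phi_i(k)=(x_i-\kappa\gamma_ik)^+$ and $\Delta(k)=(\Phi(k)-\phi(k))^+$. Some policy started at $x$ satisfies*

$$\mathsf E|\Delta(k)|^2\le Ck,\qquad \sum_{k<n}\mathsf E|\Delta(k)|\le Cn/\delta.\tag{3.1}$$

*Consequently,*

$$A_n\le c+C\min(\sqrt n,\delta^{-1}),\tag{3.2}$$
$$A_n\le c-C^{-1}\min(c,\delta n)+C/\delta,\qquad A_n\le Cc^2/(\delta n)+C/\delta.\tag{3.3}$$

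PROOF. Choose $\kappa\le1$ with $2\kappa\sum_iM_{\sigma i}\le1$ for all $\sigma$. Then $u=u^*+2\kappa\operatorname{diag}(\mu)^{-1}(I-R')^{-1}\gamma$ lies in $\mathsf U$, and $b(u)=-2\kappa\gamma$.

At time $k$, minimize $\langle\Delta(k),b(a)\rangle$ over $\mathsf U$. The coefficient of $a_i$ is negative only if $\Delta_i(k)>0$, in which case buffer $i$ is nonempty. So an admissible action attains the minimum. Using $((y+z)^+)^2\le(y^+)^2+2y^+z+z^2$ we obtain

$$\mathsf E\|\Delta(k+1)\|_2^2\le\mathsf E\|\Delta(k)\|_2^2-2\kappa\delta\,\mathsf E|\Delta(k)|+C.$$

Since $\Delta(0)=0$, this gives (3.1). It follows that

$$A_n(x)\le n^{-1}\sum_{k<n}c(\phi(k))+C\min(\sqrt n,\delta^{-1}).$$

The three remaining bounds follow, respectively, from $\phi(k)\le x$, from $x_i-\phi_i(k)\ge\min(x_i,\kappa\delta n/2)$ for $k\ge n/2$, and from $\sum_k\phi_i(k)\le Cx_i^2/\gamma_i$. □

The next lemma controls the final state of an optimal process. It rests on the following form of (2.1):

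$$P_{v^{n-1}}A_{n-1}=A_n+\frac{A_n-c}{n-1},\qquad n\ge2.\tag{3.4}$$

**Lemma 3.3.** *For the $n$-optimal process from $x$, and $1\le m\le n$,*

$$g_n(x)\le\mathsf E[c(\Phi(n))]\le A_n(x)+C\sqrt n,\qquad \mathsf E[c(\Phi(n))^2]\le C(A_n(x)^2+n),\tag{3.5}$$
$$g_n(x)\le\frac{V_n(x)-V_{n-m}(x)}m+C\sqrt m.\tag{3.6}$$

PROOF. Using the $n$-optimal process for horizon $n+1$ gives the first inequality.

By (3.2) and (3.4), the process $A_{n-k}(\Phi(k))$, $0\le k<n$, has drift at most $C/\sqrt{n-k}$. Its martingale part has bounded increments by Lemma 3.1, and it ends at $c(\Phi(n-1))$. Hence $c(\Phi(n))\le A_n(x)+C\sqrt n+S$, where $\mathsf ES=0$ and $\mathsf ES^2\le Cn$. This proves (3.5).

Applying (3.5) and (3.2) to the last $j$ steps gives $\mathsf E[c(\Phi(n))]\le\mathsf E[c(\Phi(n-j))]+C\sqrt j$. Average over $1\le j\le m$, and note that the last $m$ steps cost at most $V_n(x)-V_{n-m}(x)$. □

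**Lemma 3.4.** *There are constants $\beta,\beta',\varepsilon>0$ and an integer $N\in[4\delta^{-2},C\delta^{-2}]$ such that the functions*
$$\Lambda_n=\exp\big(\beta'\delta(A_n-\beta\delta n)\big)$$
*have the following properties.*

**i:** *For $n\ge N$, both $P_{v^{n-1}}\Lambda_{n-1}$ and $P_{v^n}\Lambda_n$ are at most $(1-\varepsilon\delta^2)\Lambda_n+C\delta^2e^{-\varepsilon\delta^2n}$.*

**ii:** *For the $n$-optimal process, any $t\ge N$, and any stopping time $\tau\le n-t$,*
$$\mathsf E_x[\Lambda_{n-\tau}(\Phi(\tau))]\le\Lambda_n(x)+Ce^{-\varepsilon\delta^2t}.$$

**iii:** *For all $n\ge1$ we have $\Lambda_n(x)\le Ce^{C\delta|x|-\varepsilon\delta^2n}$, and the $n$-optimal process satisfies*
$$\mathsf E_x[c(\Phi(n))^2]\le C\delta^{-2}(1+\Lambda_n(x)).$$
*Moreover, $g_n\le C\delta^{-1}(1+\Lambda_n)$.*

PROOF. Take $N=\lceil C_1\delta^{-2}\rceil$, where $C_1$ is chosen large after $\beta$. Suppose that $n\ge N$ and $A_n(x)\ge\beta\delta n/2$. The terms $C/\delta$ in (3.3) are then at most $\beta\delta n/4$. The second bound in (3.3) gives $c(x)\ge\sqrt\beta\,\delta n/C$. If $\beta$ is small, the first bound then gives $c(x)-A_n(x)\ge2\beta\delta n$.

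Put $Y_n=A_n-\beta\delta n$. By (3.4), (2.1) and (3.5),

$$P_{v^{n-1}}Y_{n-1}-Y_n=\beta\delta+\frac{A_n-c}{n-1},\qquad P_{v^n}Y_n-Y_n=\frac{g_n-c}n\le\frac{A_n-c}{n}+\frac C{\sqrt n}.$$

Both quantities are at most $-\beta\delta$ where $Y_n\ge-\beta\delta n/2$. By (3.2), both are at most $C\delta$ everywhere.

The martingale increments are bounded, so Hoeffding's lemma applies. For small $\beta'$, the two expectations in (i) are at most $e^{-\beta'\beta\delta^2/2}\Lambda_n$ on the set $\{Y_n\ge-\beta\delta n/2\}$. Off this set they are at most $e^{C\delta^2}\Lambda_n$, and there $\Lambda_n\le e^{-\beta'\beta\delta^2n/2}$. This proves (i), and (ii) follows by optional stopping.

The first bound in (iii) comes from (3.2). For $n\le N$ we have $A_n^2\le C\delta^{-2}(1+\Lambda_n)$, so the second follows from (3.5). For $n>N$, apply this to the last $N$ steps and use (ii). The bound on $g_n$ then follows from (3.5). □

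In particular,

$$0\le g_n(\theta)\le C/\delta,\qquad n\ge0.\tag{3.7}$$

## 4. Regularity of the Relative Value Functions

The quadratic bound on $h_n$ in [Mey97] is obtained by driving the network to $\theta$. To obtain the correct dependence on the load, we instead bound the cost of one additional customer. This requires a lower bound first.

**Lemma 4.1.** *For all $n$, $x$ and $\sigma$,*

$$W_\sigma(x)\min\big(n,W_\sigma(x)/\delta_\sigma\big)\le C(\delta^{-3}+h_n(x)).\tag{4.1}$$

PROOF. Let $t$ denote the minimum and let $k=\lceil t/2\rceil$. By (2.2), every policy has $\mathsf E[W_\sigma(\Phi(j))]\ge W_\sigma(x)/2$ for $j<k$. Lemma 3.1 and (3.7) give

$$h_n(x)\ge V_k(x)-Ck/\delta\ge k\big(W_\sigma(x)/C-C/\delta\big).$$

This proves (4.1) when $\delta W_\sigma(x)$ exceeds a large constant. Otherwise the left side of (4.1) is at most $C\delta^{-3}$. □

**Theorem 4.2.** *For every $n$, the function $(1+\delta^3h_n)^{1/2}$ is Lipschitz with constant $C\delta$, and $h_n\le C\delta^{-3}\omega$.*

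PROOF. Start at $x+e^i$ and tag one customer of class $i$. Let the other customers follow the $n$-optimal process $\boldsymbol\Phi$ from $x$. Serve the tagged customer whenever its station would otherwise idle. Its route can be sampled in advance, independently of $\boldsymbol\Phi$, and we condition on this route.

Let $\tau_l$ be the minimum of $n$ and the time of its $l$th service completion, with $\tau_0=0$. Suppose that the $l$th service is in class $j$ at station $\sigma$. The conditional mean number of idle steps of $\sigma$ in $[\tau_{l-1},\tau_l)$ is at most $1/\mu_j$. By (2.2) and optional stopping,

$$\mathsf E[\tau_l-\tau_{l-1}\mid\mathcal F_{\tau_{l-1}}]\le\min\big(n-\tau_{l-1},\,W_\sigma(\Phi(\tau_{l-1}))/\delta_\sigma\big)+C/\delta .$$

The workload is at least $\delta$ times this minimum. So (4.1) bounds the right side by

$$C\delta^{-2}\big(1+\delta^3h_{n-\tau_{l-1}}(\Phi(\tau_{l-1}))\big)^{1/2}.$$

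For any stopping time $\tau\le n$ we have $\mathsf E[V_{n-\tau}(\Phi(\tau))]\le V_n(x)$. By (3.7), this gives $\mathsf E[h_{n-\tau}(\Phi(\tau))]\le h_n(x)+C\mathsf E[\tau]/\delta$.

By Jensen's inequality, the numbers $y_l=1+\delta^3h_n(x)+\delta^2\mathsf E[\tau_l]$ therefore satisfy $y_l\le y_{l-1}+C\sqrt{y_{l-1}}$. Hence $\sqrt{y_l}\le\sqrt{y_0}+Cl$, and $\mathsf E[\tau_l]\le Cl^2\delta^{-2}\sqrt{y_0}$. The length of the route has a bounded second moment, so

$$0\le h_n(x+e^i)-h_n(x)\le C\delta^{-2}(1+\delta^3h_n(x))^{1/2}.$$

This proves the Lipschitz bound. Since $h_n(\theta)=0$, it also gives

$$h_n(x)\le C\delta^{-3}(1+\delta|x|)^2.\tag{4.2}$$

To sharpen (4.2), use the policy of Lemma 3.2 for $k=\min(n,\lceil\max_ix_i/(\kappa\gamma_i)\rceil)$ steps, and act optimally afterwards. If $k<n$, then $\Phi(k)=\Delta(k)$. In either case (3.1) and (4.2) give

$$h_n(x)\le C\Big(\sum_ix_i^2/\gamma_i+k/\delta+\delta^{-3}\Big).$$

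Since $x_i/\delta\le x_i^2+\delta^{-2}$, the right side is at most $C\delta^{-3}\omega(x)$. □

By Lemma 3.1 the sequence $V_n(\theta)$ is superadditive. We may therefore define

$$\eta=\lim_nV_n(\theta)/n=\sup_nV_n(\theta)/n,\qquad f_n=V_n-n\eta.$$

Clearly $\eta\le\eta_*$. Equality is shown in Section 7.

**Lemma 4.3.** *We have $C^{-1}\le\delta\eta\le C$, and*

$$-C\le\delta^3f_n\le C\omega\quad(n\ge0),\qquad -C\le\delta^3(f_{n+m}-f_n)\le C(1+\Lambda_n)\quad(n,m\ge1).\tag{4.3}$$

*The $n$-optimal process from $x$ satisfies*

$$\sum_{j=k}^{l-1}\mathsf E[c(\Phi(j))-\eta]\le C\delta^{-3}\omega(x),\qquad 0\le k\le l\le n,\tag{4.4}$$
$$\mathsf E[\omega(\Phi(k))]\le C(\omega(x)+\Lambda_n(x)),\qquad 0\le k\le n-N.\tag{4.5}$$

PROOF. The upper bound on $\eta$ follows from (3.7). For the lower bound, take $\sigma$ with $\delta_\sigma=\delta$. By (2.2), under any policy $W_\sigma(\Phi(k))\ge S_k^+-\delta k$, where $S$ is a martingale with bounded increments. Its conditional variances are at least $1/C$, because $\sum_i\alpha_iM_{\sigma i}=\rho_\sigma\ge p$ and null transitions have probability at least $p$.

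Comparing second and fourth moments gives $\mathsf ES_k^+\ge\sqrt k/C$. Hence $\eta\ge\sqrt n/C-C\delta n$ for $n\ge2$. When $\delta$ is small, take $n$ to be a small multiple of $\delta^{-2}$. Otherwise use $\eta\ge V_2(\theta)/2\ge1/C$.

By (4.2) and Lemma 3.4(iii),

$$V_{n+m}(x)\le V_n(x)+\mathsf E[V_m(\Phi(n))]\le V_n(x)+V_m(\theta)+C\delta^{-3}(1+\Lambda_n(x)).$$

Thus $V_n(\theta)+C\delta^{-3}$ is subadditive, and $-C\delta^{-3}\le f_n(\theta)\le0$. The last display, Lemma 3.1 and Theorem 4.2 now give (4.3).

Optimality gives

$$\sum_{j=k}^{l-1}\mathsf E[c(\Phi(j))-\eta]+\mathsf E[f_{n-l}(\Phi(l))]\le f_n(x)-f_k(x)\le C\delta^{-3}\omega(x),$$

which proves (4.4). Next, let the horizon tend to infinity in (4.1) and use (4.3). This yields $\omega\le C\delta^3f_t+C(1+\Lambda_t)$ for every $t\ge1$. Take $t=n-k$, and apply the last display with $l=k$, together with Lemma 3.4(ii), to obtain (4.5). □

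We extend $f_n$ to $\mathbb R^K$ by $f_n(y)=f_n(\lfloor y\rfloor^+)$. The extension is nondecreasing, and it satisfies the first pair of bounds in (4.3). Theorem 4.2 gives

$$|f_n(y+\zeta)-f_n(y)|\le C\delta^{-2}(1+|\zeta|)\big(\sqrt{\omega(y)}+\delta|\zeta|\big)\le C\delta^{-5/2}\big(\omega(y)+\delta|\zeta|^2\big).\tag{4.6}$$

## 5. A Gaussian Review Model

Fix a review period and a safety stock,

$$s=\lceil\delta^{-5/3}\rceil,\qquad r=\delta^{-6/7}.$$

Then $\delta^{-5/2}\le sr$ and $r/\sqrt s\ge\frac12\delta^{-1/42}$.

Let $q_\xi(u)$ be the probability of the nonzero jump $\xi$ under the allocation $u$. It is affine in $u$, and $b(u)=\sum_\xi q_\xi(u)\xi$. Put $\Sigma=\sum_\xi q_\xi(u^*)\xi\xi'$. With $y_0=0$, we have

$$y'\Sigma y\ge p\sum_{i\ge1}\sum_{j\ge0}R_{ij}(y_j-y_i)^2.$$

Every class leads to the exit, so $\Sigma\ge I/C$. Below, $G$ denotes a Gaussian vector with law $\mathcal N(0,s\Sigma)$.

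We use two classical facts.

- *Meyer's time change theorem* [BN88]. Suppose that finitely many counting processes have no common jumps, and have continuous compensators increasing to infinity. When each is timed by its own compensator, they become independent unit rate Poisson processes.
- *Skorokhod embedding* [HH80, Appendix I]. A sum of $s$ independent centered variables, with fourth moments at most $C$ and total variance $t$, can be represented as a Brownian motion stopped at a time with mean $t$ and variance at most $Cs$. In particular, a centered Poisson variable of variance $t\le s$ can be coupled to $\mathcal N(0,t)$ with mean square error at most $C\sqrt s$.

**Lemma 5.1.** *Let $X$ be a process on $\mathbb Z^K$, with fixed initial state, that jumps by $\xi$ at time $k$ with conditional probability $q_\xi(u(k))$, where $u(k)\in\mathsf U$ is adapted. On an enlarged probability space,*

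$$X(s)-X(0)=sb(\bar u)+G+\zeta,\qquad \mathsf E|\zeta|^2\le C\big(\mathsf E|X(s)-X(0)|+\sqrt s\big),$$

*where $\bar u$ is a random convex combination of $u(0),\dots,u(s-1)$.*

PROOF. Give each step an independent exponential duration of mean one. Let $T$ be the total duration of the $s$ steps, and let $\bar u$ be the time average of the allocation over $[0,T]$. Let $N_\xi$ count the jumps of type $\xi$. After time $T$, continue these as independent unit rate Poisson processes.

Write $\tilde N_\xi$ for the compensated processes, and put $Y=|X(s)-X(0)|$. Then

$$X(s)-X(0)=Tb(\bar u)+\sum_\xi\xi\tilde N_\xi(T).$$

Since $\mathsf E[\tilde N_\xi(T)^2]\le s$ and $\mathsf E(T-s)^2=s$, we have $s|b(\bar u)|\le Y+Y'$ for a variable $Y'\ge 0$ with $\mathsf E[Y'^2]\le Cs$.

Let $T_\xi$ be the first time that the compensator of $N_\xi$ reaches $sq_\xi(u^*)$. Optional stopping and the bound $|\bar u-u^*|\le C|b(\bar u)|$ give

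$$\mathsf E\big(\tilde N_\xi(T)-\tilde N_\xi(T_\xi)\big)^2=\mathsf E|Tq_\xi(\bar u)-sq_\xi(u^*)|\le C(\mathsf EY+\sqrt s).$$

By Meyer's theorem, the $N_\xi(T_\xi)$ are independent Poisson variables with means $sq_\xi(u^*)$. So $\sum_\xi\xi\tilde N_\xi(T_\xi)$ can be coupled to $G$ with mean square error at most $C\sqrt s$.

It remains to replace $Tb(\bar u)$ by $sb(\bar u)$. Since $b$ is bounded, $T$ is independent of $Y$, and $\mathsf E(T-s)^4\le Cs^2$,

$$\mathsf E|(T-s)b(\bar u)|^2\le Cs^{-1}\mathsf E[(T-s)^2(Y+Y')]\le C(\mathsf EY+\sqrt s).\qquad\square$$

The next lemma is an approximate Bellman inequality for every transition of this form, whether or not the network can realize it.

**Lemma 5.2.** *Suppose that $x,x'\in\mathbb R_+^K$, $u\in\mathsf U$ and $z,\zeta\in\mathbb R^K$ satisfy $x'=x+sb(u)+z+\zeta$. Then for all $n\ge0$,*

$$f_{n+s}(x+r\mathbf 1+z)\le s\Big(\frac{c(x)+c(x')}2-\eta\Big)+\mathsf E[f_n(x'+r\mathbf 1+G)]+Csr\,\mathcal E,$$

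*where $\mathcal E=\omega(x')+\delta|x'-x|+\delta|\zeta|^2+e^{|z|/\sqrt s}$.*

PROOF. Put $\varrho=|\zeta|+(|z|-r/2)^+$ and $y=x+z+(r+\varrho)\mathbf 1$. All coordinates of $y$ and of $y+sb(u)=x'-\zeta+(r+\varrho)\mathbf 1$ are at least $r/2$. By monotonicity it suffices to bound $f_{n+s}(y)$.

Start the network at $\lfloor y\rfloor$. For $s$ steps use independent random actions of mean $u$, cancelling services at empty buffers, and act optimally afterwards. Let $X$ be the random walk obtained without cancellations. By Azuma's inequality, $X$ and $\Phi$ differ on $[0,s]$ with probability at most $Cse^{-r^2/(Cs)}\le C/s^2$. Hence $\mathsf E|\Phi(k)-X(k)|^2\le C$ for $k\le s$.

The expected cost of the first $s$ steps is therefore at most

$$\tfrac12s\big(c(x)+c(x')\big)+Cs(r+|z|+|\zeta|).$$

The last term is at most $Csr\mathcal E$, because $|z|\le\sqrt s\,\mathcal E$ and $|\zeta|\le\delta^{-1/2}\mathcal E$.

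Lemma 5.1 applies to $X$ with $\bar u=u$. It gives $\Phi(s)=x'+r\mathbf 1+G+\zeta'$, where

$$\mathsf E|\zeta'|^2\le C\big(\varrho^2+|x'-x|+|z|+|\zeta|+\sqrt s\big)\le C\mathcal E/\delta.$$

Here we used $((|z|-r/2)^+)^2\le2se^{-r/(2\sqrt s)}e^{|z|/\sqrt s}\le C\mathcal E$. Also $\mathsf E[\omega(x'+r\mathbf 1+G)]\le C\omega(x')$. By (4.6),

$$\mathsf E[f_n(\Phi(s))]\le\mathsf E[f_n(x'+r\mathbf 1+G)]+C\delta^{-5/2}\mathcal E.$$

Since $\delta^{-5/2}\le sr$, the lemma follows. □

## 6. Interpolation of Optimal Processes

We can now prove the central estimate. It is uniform in the difference $m$ between the two horizons.

**Theorem 6.1.** *For all $n,m\ge1$ and all $x\in\mathsf X$,*

$$|f_{n+m}(x)-f_n(x)|\le C\delta^{-3}(1+\delta|x|)^3\big[(\delta^2n)^{-1/3}+\delta^{1/21}\big].$$

PROOF. Put $L=\delta^2n$, $\chi=L^{-1}+\delta^{1/7}$, and $D_t=\delta^3(f_{t+m}-f_t)$. If $n<2N$ or $1+\delta|x|>L^{1/3}$, the result follows from (4.3). We assume otherwise.

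Let $x^0,x^1\in\{x,\theta\}$, let $n_0,n_1\ge n$, and set $\Omega=(1+\delta|x|)^2$. We will show that

$$D_{n_0}(x^0)\le D_{n_1}(x^1)+C\Omega\chi^{1/3}.\tag{6.1}$$

This suffices. The sums $\sum_{k<l}D_{n+km}(\theta)$ telescope, so they are bounded in $l$. Hence $\inf_{t\ge n}D_t(\theta)\le0\le\sup_{t\ge n}D_t(\theta)$. Applying (6.1) in both directions gives $|D_n(x)|\le C\Omega\chi^{1/3}$.

*Step 1: two optimal processes.* Let $\boldsymbol\Phi^0$ be $n_0$-optimal from $x^0$, and let $\boldsymbol\Phi^1$ be $(n_1+m)$-optimal from $x^1$. Each is optimal for one of the two horizons in $D$ and admissible for the other. So for $t\le n$,

$$D_{n_0}(x^0)\le\mathsf E[D_t(\Phi^0(n_0-t))],\qquad D_{n_1}(x^1)\ge\mathsf E[D_t(\Phi^1(n_1-t))].\tag{6.2}$$

Let $B=\lfloor n/(4s)\rfloor$, so that $n/8\le Bs\le n/4$. For an offset $o\in\{0,\dots,s-1\}$, put

$$t_j=n-o-js,\qquad X_j^\nu=\Phi^\nu(n_\nu-t_j),\qquad 0\le j\le B,\quad\nu=0,1.$$

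Then $t_j\ge n/2\ge N$. Averaging over offsets and using (4.4), we may choose $o$ so that

$$\frac s2\sum_{j=0}^B\mathsf E[c(X_j^0)+c(X_j^1)]\le Bs\eta+C\delta^{-3}\Omega.\tag{6.3}$$

From (6.3), (4.5) and Lemma 3.4 we obtain

$$\frac1B\sum_{j=0}^B\mathsf E|X^\nu_j|\le\frac{C\Omega}\delta,\qquad \mathsf E[\omega(X_j^\nu)]\le C\Omega,\qquad \mathsf E[\Lambda_{t_j}(X_j^0)]\le\frac CL.\tag{6.4}$$

*Step 2: common noise.* We construct both chains on one space, with a filtration $(\mathcal G_j)$. Given $\mathcal G_{j-1}$, draw an independent copy $G_j$ of $G$. For each $\nu$, apply Lemma 5.1 to the next $s$ steps of $\boldsymbol\Phi^\nu$ from $X^\nu_{j-1}$. Draw $(X_j^\nu,\bar u_j^\nu,\zeta_j^\nu)$ from the resulting conditional law given $G=G_j$. Each chain keeps its law, and

$$X_j^\nu=X^\nu_{j-1}+sb(\bar u_j^\nu)+G_j+\zeta_j^\nu.\tag{6.5}$$

For $\nu\in[0,1]$, define $X_j^\nu=(1-\nu)X_j^0+\nu X_j^1$, and define $\bar u^\nu_j$ and $\zeta^\nu_j$ in the same way. Since $b$ is affine and $\mathsf U$ is convex, (6.5) holds for every $\nu$, with $\bar u_j^\nu\in\mathsf U$.

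Let $\mathcal E_j^\nu$ be the quantity in Lemma 5.2 for the transition (6.5), with $z=G_j$. By convexity, Lemma 5.1 and (6.4),

$$\sum_{j=1}^B\mathsf E[\mathcal E_j^\nu]\le CB\Omega.$$

*Step 3: the interpolants are nearly optimal for both horizons.* Take one more independent copy $G_{B+1}$, and put $Z_j^\nu=X_j^\nu+r\mathbf 1+G_{j+1}$. By Lemma 5.2, for $1\le j\le B$,

$$\ell_j^\nu:=s\Big(\frac{c(X^\nu_{j-1})+c(X_j^\nu)}2-\eta\Big)+\mathsf E[f_{t_j}(Z_j^\nu)\mid\mathcal G_j]-f_{t_{j-1}}(Z^\nu_{j-1})+Csr\,\mathcal E_j^\nu\ \ge\ 0.$$

Define $\tilde\ell_j^\nu\ge0$ in the same way, with both time indices increased by $m$ and with the same constant $C$.

The terms involving $f$ telescope in expectation. By (4.3), (6.4) and the convexity of $\omega$, the two end terms contribute at most $C\delta^{-3}\Omega$. Hence (6.3) gives

$$\delta^3\int_0^1\sum_{j=1}^B\mathsf E[\ell_j^\nu+\tilde\ell_j^\nu]\,d\nu\le C\Omega(1+\delta^3Bsr)\le C\Omega L\chi.\tag{6.6}$$

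Subtracting the two definitions, we also have

$$\mathsf E[D_{t_j}(Z_j^\nu)\mid\mathcal G_j]-D_{t_{j-1}}(Z^\nu_{j-1})=\delta^3(\tilde\ell_j^\nu-\ell_j^\nu).\tag{6.7}$$

*Step 4: an energy estimate.* By (4.3) there is a constant $H$ with $-H\le D_t\le H(1+\Lambda_t)$ on $\mathsf X$. Put $\bar D_t=\min(D_t,H)$. Let $\psi\ge0$ be the convex function with $\psi(0)=0$ and $\psi'(y)=\max(-H,\min(y,H))$, so that $\psi'(D_t)=\bar D_t$. Since $\psi'$ is nondecreasing and 1-Lipschitz,

$$\psi(y)\ge\psi(y_0)+\psi'(y_0)(y-y_0)+\tfrac12\big(\psi'(y)-\psi'(y_0)\big)^2.$$

Take $y=D_{t_j}(Z_j^\nu)$, and let $y_0$ be its conditional mean given $\mathcal G_j$. By (6.7),

$$\tfrac12\operatorname{Var}\big(\bar D_{t_j}(Z_j^\nu)\mid\mathcal G_j\big)\le\mathsf E[\psi(D_{t_j}(Z_j^\nu))\mid\mathcal G_j]-\psi(D_{t_{j-1}}(Z^\nu_{j-1}))+H\delta^3(\ell_j^\nu+\tilde\ell_j^\nu).$$

Sum over $j$, and use (6.6) and the bound $\psi(D_t)\le C\omega$. This gives

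$$\int_0^1\sum_{j=1}^B\mathsf E\big[\operatorname{Var}(\bar D_{t_j}(Z_j^\nu)\mid\mathcal G_j)\big]\,d\nu\le C\Omega L\chi.\tag{6.8}$$

*Step 5: integration along the segment.* The function $F_j(y)=\mathsf E[\bar D_{t_j}(y+r\mathbf 1+G)]$ is smooth, and

$$\nabla F_j(y)=\mathsf E\big[\big(\bar D_{t_j}(y+r\mathbf 1+G)-F_j(y)\big)(s\Sigma)^{-1}G\big].$$

By the Cauchy–Schwarz inequality, $|\nabla F_j(X_j^\nu)|^2\le Cs^{-1}\operatorname{Var}(\bar D_{t_j}(Z_j^\nu)\mid\mathcal G_j)$. Put $\Gamma_j^2=\int_0^1|\nabla F_j(X_j^\nu)|^2d\nu$. Then (6.8) gives

$$\frac1B\sum_{j=1}^B\mathsf E[\Gamma_j^2]\le C\delta^2\Omega\chi.$$

Moreover,

$$|F_j(X_j^1)-F_j(X_j^0)|\le\min\big(2H,\ \Gamma_j|X_j^1-X_j^0|\big)\le C\big(\Gamma_j|X_j^1-X_j^0|\big)^{2/3}.$$

Hölder's inequality and (6.4) now yield

$$\frac1B\sum_{j=1}^B\mathsf E|F_j(X_j^1)-F_j(X_j^0)|\le C(\delta^2\Omega\chi)^{1/3}(\Omega/\delta)^{2/3}=C\Omega\chi^{1/3}.\tag{6.9}$$

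Finally we remove the smoothing and the truncation. The first bound in (4.6) gives, for $\nu=0,1$,

$$\mathsf E|F_j(X_j^\nu)-\bar D_{t_j}(X_j^\nu)|\le C\Omega\delta r=C\Omega\delta^{1/7}.$$

Since $\bar D_t\le D_t\le\bar D_t+H\Lambda_t$, it follows from (6.2) and (6.4) that

$$D_{n_0}(x^0)\le\mathsf E[F_j(X_j^0)]+C\Omega\chi,\qquad D_{n_1}(x^1)\ge\mathsf E[F_j(X_j^1)]-C\Omega\chi.$$

Average over $j$ and apply (6.9). Since $\chi\le2$, this proves (6.1). □

## 7. Convergence and Performance of Value Iteration

The term $\delta^{1/21}$ in Theorem 6.1 does not decrease with $n$. For very long horizons we use a second estimate, which draws on the null transitions.

**Lemma 7.1.** *For $n\ge2N$,*
$$g_n\le\eta+C\delta^{-3}\big(n^{-1/2}+\Lambda_n+e^{-\varepsilon\delta^2n/2}\big).$$

PROOF. Put $\bar p=1-p$. By (A2), $P_a=pI+\bar pQ_a$ for a transition kernel $Q_a$. Write $Qf=\min_aQ_af$, and note that $v^t$ attains this minimum for $f=f_t$. Applying (2.1) twice gives

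$$f_t=(1+p)(c-\eta)+\bar p\,Qf_{t-1}+p\bar p\,Qf_{t-2}+p^2f_{t-2}.\tag{7.1}$$

Define a Markov chain $(t,t',y)$, started at $(n+1,n,x)$, by the following table.

| Decrease in $(t,t')$ | Probability | Update of $y$ |
|---|---|---|
| $(1,1)$ | $\bar p-p\bar p/2$ | move |
| $(2,2)$, $(1,2)$ or $(2,1)$ | $p\bar p/2$ each | move |
| $(2,2)$ | $p^2$ | stay |

A move uses the kernel $Q_{v^{t'}}$, with the new value of $t'$. Each clock has the marginal probabilities appearing in (7.1), so $f_t(y)-f_{t'}(y)$ is a submartingale. Its initial value is $g_n(x)-\eta$. The pair $(t',y)$ is the $n$-optimal process observed at stopping times, with $t'$ the remaining horizon.

Stop when $t=t'$, or after $\lfloor n/4\rfloor$ transitions if this comes first. Both clocks remain at least $n/2$. The difference $t-t'$ is a lazy simple symmetric random walk started at 1. It therefore fails to reach zero with probability at most $Cn^{-1/2}$.

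If it reaches zero, the submartingale vanishes. Otherwise (4.3) bounds the submartingale by $C\delta^{-3}(1+\Lambda_{t'}(y))$. Lemma 3.4(ii) completes the proof. □

PROOF OF THEOREM 2.1.

*Parts (i) and (ii).* By (4.3), every subsequence of $(f_n)$ has a pointwise convergent subsequence. Suppose that $f_{n_j}\to h$. Lemma 7.1 gives $\limsup_n g_n(x)\le\eta$ for each $x$. So for some feedback law $w$,

$$c+P_wh\le h+\eta.$$

Since $h$ is bounded below, $J(x,w)\le\eta$. Thus $\eta=\eta_*$.

This inequality is also Foster's drift condition outside a finite set. The chain controlled by $w$ therefore enters one of finitely many positive recurrent classes. In particular, for fixed $x$ the laws of $\Phi(k)$, $k\ge0$, are tight. Using $w$ for $k$ steps gives

$$f_{n_j+k}(x)\le h(x)+\mathsf E_x^w\big[(f_{n_j}-h)(\Phi(k))\big].$$

The functions $(f_{n_j}-h)^+$ tend to zero pointwise, and by (4.3) they are bounded by $C\delta^{-3}$. Tightness gives $\limsup_nf_n(x)\le h(x)$.

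It follows that any two limit points dominate each other, so $f_n$ converges. Passing to the limit in (2.1) proves (i). Letting $m\to\infty$ in Theorem 6.1 proves (ii).

*Part (iii).* Let $n\ge2N$ and $L=\delta^2n$. Since $P_{v^n}V_n=V_n+g_n-c$ and $V_n\ge0$, the stationary policy $v^n$ satisfies

$$J(x,v^n)\le\limsup_{l\to\infty}\frac1l\sum_{k<l}\mathsf E_x[g_n(\Phi(k))],\qquad\limsup_{k\to\infty}\mathsf E_x[\Lambda_n(\Phi(k))]\le Ce^{-\varepsilon L}.\tag{7.2}$$

The second bound is from Lemma 3.4(i). Lemma 3.4(iii) then gives the preliminary estimate $J(x,v^n)\le C/\delta$.

Suppose first that $\delta\le L^{-63/128}$. For a state $y$, put

$$z=(1+\delta|y|)\big(L^{-1/3}+\delta^{1/21}\big)^{1/3},\qquad\text{so that}\quad\delta\le z\le2(1+\delta|y|)L^{-1/128}.$$

If $z\le1$, take $m=\lceil z^2\delta^{-2}\rceil\le n/2$ in (3.6). Theorem 6.1 gives

$$g_n(y)\le\eta+C\delta^{-3}z^3/m+C\sqrt m\le\eta+Cz/\delta.$$

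If $z>1$, Lemma 3.4(iii) gives $g_n(y)\le C\delta^{-1}(z+\Lambda_n(y))$. In both cases,

$$g_n(y)\le\eta+CL^{-1/128}\big(\delta^{-1}+c(y)\big)+C\delta^{-1}\Lambda_n(y).$$

By (7.2) and the preliminary estimate, $J(x,v^n)\le\eta+C\delta^{-1}L^{-1/128}$.

Suppose next that $\delta>L^{-63/128}$. Then Lemma 7.1 and (7.2) give

$$J(x,v^n)\le\eta+C\delta^{-1}\big(\delta^{-1}L^{-1/2}+\delta^{-2}e^{-\varepsilon L/2}\big)\le\eta+C\delta^{-1}L^{-1/128}.$$

Since $\delta^{-1}\le C\eta$, this proves (iii).

*Part (iv).* Choose a class $i$ at a station with $\delta_\sigma=\delta$, and put $x=\lceil C_2/\delta\rceil e^i$. Letting $n\to\infty$ in (4.1) shows that $h(x)-h(\theta)\ge2\delta^{-3}$ if the constant $C_2$ is large. By Lemma 3.1, $h_n(x)\le nc(x)\le\delta^{-3}$ for $n\le\delta^{-2}/C$. □

## 8. Conclusions

For the networks considered here, value iteration works on the time scale of a single heavily loaded queue, even when many bottlenecks interact. The exponents $1/3$, $1/21$ and $1/128$ have not been optimized. The lower bound concerns the value functions, and in a particular network the policy may become optimal much earlier. Several questions remain.

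1. *Is the error exponentially small in $(1-\rho)^2n$?*
2. *Can the term $\delta^{1/21}$ in Theorem 2.1(ii) be removed?*
3. *How do the best constants depend on the number of classes?*
4. *Does the theorem extend to controlled routing, where the drift no longer determines the covariance of the noise?*

## References

[AB19] A. Arapostathis and V. S. Borkar, *Average cost optimal control under weak ergodicity hypotheses: Relative value iterations*, arXiv:1902.01048.

[AF99] Y. Aviv and A. Federgruen, *The value iteration method for countable state Markov decision processes*, Oper. Res. Lett. **24** (1999), 223–234.

[BB96] J.-B. Baillon and R. E. Bruck, *The rate of asymptotic regularity is $O(1/\sqrt n)$*, Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Dekker, 1996, 51–81.

[BN88] T. C. Brown and M. G. Nair, *A simple proof of the multivariate random time change theorem for point processes*, J. Appl. Probab. **25** (1988), 210–214.

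[Cav96] R. Cavazos-Cadena, *Value iteration in a class of communicating Markov decision chains with the average cost criterion*, SIAM J. Control Optim. **34** (1996), 1848–1873.

[CM99] R.-R. Chen and S. P. Meyn, *Value iteration and optimization of multiclass queueing networks*, Queueing Systems **32** (1999), 65–97.

[CSV14] R. Cominetti, J. A. Soto and J. Vaisman, *On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis*, Israel J. Math. **199** (2014), 757–772.

[Grü13] L. Grüne, *Economic receding horizon control without terminal constraints*, Automatica **49** (2013), 725–734.

[Har96] J. M. Harrison, *The BIGSTEP approach to flow management in stochastic processing networks*, Stochastic Networks: Theory and Applications, Clarendon Press, 1996.

[HH80] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*, Academic Press, 1980.

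[HL90] O. Hernández-Lerma and J. B. Lasserre, *Error bounds for rolling horizon policies in discrete-time Markov control processes*, IEEE Trans. Automat. Control **35** (1990), 1118–1124.

[Mag00] C. Maglaras, *Discrete-review policies for scheduling stochastic networks: Trajectory tracking and fluid-scale asymptotic optimality*, Ann. Appl. Probab. **10** (2000), 897–929.

[Mey97] S. P. Meyn, *Stability and optimization of queueing networks and their fluid models*, Mathematics of Stochastic Manufacturing Systems, Lectures in Appl. Math. **33**, Amer. Math. Soc., 1997, 175–199.

[Sen96] L. I. Sennott, *The convergence of value iteration in average cost Markov decision chains*, Oper. Res. Lett. **19** (1996), 11–16.

[TE92] L. Tassiulas and A. Ephremides, *Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks*, IEEE Trans. Automat. Control **37** (1992), 1936–1948.

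[Whi89] W. Whitt, *Planning queueing simulations*, Management Sci. **35** (1989), 1341–1366.
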